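# Fingerprints with $(\log N)^{O(\log\log N)}$ Probe States Distinguish $N$-State Game Players from One Another

Claude

*Autonomous unpublished manuscript*

***Abstract*—The fingerprint of a game player records its move-pair frequencies against a fully parametrized $k$-state probabilistic transducer, the probe. We ask how large $k$ must be for any two differently behaving $N$-state probabilistic transducers to have unequal fingerprints. For any fixed simultaneous two-player game with finite movesets of at least two moves, and for either the time average or any length distribution with infinite support, we prove that $k=(\log N)^{O(\log\log N)}$ suffices and that $k>\log N-\log\log N-2$ is necessary. The classical degree argument gives only a bound linear in $N$. The upper bound comes from a theorem on noncommutative polynomials: in characteristic 0 or 2, a nonzero polynomial computed by an algebraic branching program of size $S$ does not vanish on generic matrices of dimension $(\log S)^{O(\log\log S)}$. In these characteristics, every nonzero identity of generic $k\times k$ matrices therefore needs branching programs and formulas of more than quasipolynomial size in $k$.**

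## I. Introduction

EXPERIMENTS on iterated games produce large numbers of finite state players, and a transition table says little about how its owner plays. *Fingerprinting* [1], [2] replaces each player by its results against a parametrized family of opponents, called probes. In the general model of Tsang [3], the probe ranges over all probabilistic finite state transducers (PFTs) with $k$ states, and the result is the length-weighted frequency of each pair of moves.

Identifying or counting strategies by their fingerprints assumes that different strategies have different fingerprints. This can fail. The players confused by a 1-state probe are studied in [3], which notes that its method meets substantial obstacles for $k>1$ and asks how many nontrivial collisions occur within a given representation. For the representation by $N$-state machines, the basic question is how large the probe must be for there to be no collisions at all.

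Two $N$-state players can agree for about $2N$ rounds before they differ, so one might expect the probe to need about $N$ states to keep its place. This paper shows that it needs far fewer. In a fixed simultaneous game where the probe has at least two moves, $(\log N)^{O(\log\log N)}$ probe states separate every pair of differently behaving $N$-state PFTs. This holds for any length distribution with infinite support, and for the time average. If both sides have at least two moves, about $\log N$ states are necessary, even for deterministic players. In bits, players with $b$ bits of memory are separated by probes with $O(\log^2 b)$ bits, and about $\log b$ bits are needed.

The question reduces to one about matrix identities. A nonzero noncommutative polynomial that vanishes on generic $k\times k$ matrices has degree at least $2k$ [4]. Bogdanov and Wee [5] conjectured that an algebraic branching program computing it must have size exponential in $k$. To our knowledge, no superpolynomial bound was known. In characteristic 0 or 2 we prove the bound $2^{2^{\Omega(\sqrt{\log k})}}$, which exceeds every quasipolynomial but falls short of the conjectured exponential.

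The proof uses the same memory twice. A long word can be read by an inner machine that handles blocks of letters and an outer machine that handles the sequence of blocks. Ordinarily their state counts multiply. After reduction modulo 2, however, the inner machine can be chosen so that each block acts to leading order as a *scalar*. It can then run on the outer machine's states without disturbing them. This squares the readable length at the cost of only a polylogarithmic factor in the number of states.

Background on probabilistic automata and on polynomial identities is in [6] and [7]. Section II fixes the model, Section III gives the algebraic definitions and five lemmas, and Section IV proves the upper bounds. Section V constructs the players for the lower bound and compares with prior work. Section VI treats distances and finite signatures, and Section VII concludes.

## II. Preliminary Definitions

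*Notation:* Logarithms are base 2. Write $[p]=\{1,\dots,p\}$, $I$ for an identity matrix, $\mathbf 1$ for an all-ones column and $e_i$ for a standard basis row. The game is simultaneous and has two players. The player under study has the finite moveset $\Gamma_1$ and the probe has the finite moveset $\Gamma_2$, with $G_i=|\Gamma_i|$.

*Definition 1:* A *PFT* has a finite set of states, an initial distribution on (state, output) pairs, and for each state and input a distribution on (next state, output) pairs. After each round it reads its opponent's move and outputs its own next move. It is *deterministic* if all these distributions are point masses.

For a probe $O$, let the row $u_b$ list the probabilities of starting in each state with move $b$. Let $A_{ab}(q,q')$ be the probability of going from $q$ to $q'$ and playing $b$, on input $a$. Let $\pi_a$ and $M_{ba}$ be the corresponding data of a player $P$. For a history $(w,z)\in\Gamma_1^n\times\Gamma_2^n$, the *specifications* of the two machines are

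$$\rho_O(z,w)=u_{z_1}A_{w_1z_2}\cdots A_{w_{n-1}z_n}\mathbf 1,\qquad \rho_P(w,z)=\pi_{w_1}M_{z_1w_2}\cdots M_{z_{n-1}w_n}\mathbf 1 .$$

Their product is the probability of that history when $P$ plays $O$. Two players are *equivalent* if they have the same specification.

*Definition 2:* Let $\mathcal M_k$ be the parameter space of $k$-state probes, a product of simplices. Let $\Pr_n(ab)$ be the probability that round $n$ has the move-pair $ab$ when $P$ plays the probe with parameters $\vec v\in\mathcal M_k$. Following [3], the *$k$-state fingerprint* for a probability distribution $\mu$ on the positive integers is

$$\mathcal F_P(\vec v)_{ab}=\sum_{n\ge1}\mu(n)\Pr\nolimits_n(ab).$$

We also allow $\mu$ to stand for the *time average*, in which case $\mathcal F_P(\vec v)_{ab}=\lim_{T\to\infty}\frac1T\sum_{n\le T}\Pr_n(ab)$. The limit exists because two PFTs in play form a finite Markov chain.

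Call $\mu$ *admissible* if it is a distribution with infinite support or is the time average. Put $\bar\mu(n)=\sum_{j>n}\mu(j)$ in the first case and $\bar\mu(n)=1$ in the second. In both cases $\bar\mu(n)>0$ for all $n$.

*Definition 3:* For a given game and $\mu$, let $\kappa(N)$ be the least $k$ such that any two inequivalent PFTs with at most $N$ states have different $k$-state fingerprints.

Every larger $k$ also works, since a probe may have unreachable states.

## III. Definitions and Lemmas

*Definition 4:* A *tensor* is an array $\Psi(i_1,\dots,i_n)$ over a field, with each index ranging over a finite set. Cutting the list of indices into an initial and a final segment turns $\Psi$ into a matrix. The *width* of $\Psi$ is the largest rank of these matrices.

A homogeneous noncommutative polynomial $f=\sum_{\sigma\in\Sigma^m}f_\sigma\,\sigma$ over a finite alphabet $\Sigma$ is a tensor with $m$ indices. Its width is thus the largest rank of $(f_{\sigma\tau})_{\sigma\in\Sigma^t,\,\tau\in\Sigma^{m-t}}$ over $0\le t\le m$. These are the matrices of Nisan [8]. Width does not increase when we extend the field, fix an index, or apply a linear map to one index.

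*Definition 5:* An integer $K$ *detects* a noncommutative polynomial $f$ over a field $F$ if $f$ is nonzero on generic $K\times K$ matrices, whose entries are distinct commuting variables. Otherwise $f$ is an *identity* of $K\times K$ matrices.

To show that $K$ detects $f$, it is enough to find a nonzero value on $K\times K$ matrices over any commutative $F$-algebra. Conversely, if $K$ detects $f$, there is a nonzero value over every infinite field containing $F$. If $K$ detects $f$, so does every larger integer.

The first lemma converts fingerprints into matrix evaluations.

*Lemma 1:* Suppose $G_2\ge2$, $\mu$ is admissible, and the PFTs $P_1,P_2$ have the same $(K+2)$-state fingerprint. Then for all $a^*\in\Gamma_1$, $b^*\in\Gamma_2$ and $n\ge1$, the real polynomial

$$f_n=\sum_{\substack{(w,z)\in\Gamma_1^n\times\Gamma_2^n\\ z_1=b^*,\ w_n=a^*}}(\rho_{P_1}-\rho_{P_2})(w,z)\;x_{w_1z_2}x_{w_2z_3}\cdots x_{w_{n-1}z_n}\tag{1}$$

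in the noncommuting letters $x_{ab}$ is an identity of $K\times K$ matrices.

*Proof:* Choose distinct $d_0,d_1\in\Gamma_2$, an index $i\in[K]$, numbers $t\in[0,1]$ and $\epsilon\in\{0,\frac12\}$, and $K\times K$ matrices $A_{ab}$ with entries in $(0,\frac1{2KG_2})$. Build a probe with $K$ *live* states and two absorbing states. The absorbing states play $d_0$ and $d_1$ respectively, on entry and forever after.

The probe starts in live state $i$ and plays $b^*$. From live state $q$ on input $a$:

- it goes to live state $q'$ and plays $b$ with probability $tA_{ab}(q,q')$;
- if $a=a^*$, it enters the $d_1$-state with probability $\epsilon$;
- with the remaining probability, it enters the $d_0$-state.

The first case has total probability below $\frac12$, so this is a PFT and its live states are transient.

Let $f_n^P$ be (1) with $\rho_P$ in place of the difference. Against $P$, the probe enters the $d_1$-state in round $n+1$ with probability $\epsilon\,t^{n-1}e_if_n^P(A)\mathbf 1$.

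Consider the weighted frequency $\sum_a\mathcal F_P(\vec v)_{ad_1}$ of the probe move $d_1$. Rounds spent in live states contribute an amount independent of $\epsilon$. Raising $\epsilon$ from $0$ to $\frac12$ therefore increases this frequency by

$$\frac12\sum_{n\ge1}\bar\mu(n)\,t^{n-1}\,e_if_n^P(A)\mathbf 1 .$$

This power series in $t$ has bounded coefficients and is the same for $P_1$ and $P_2$. Since $\bar\mu(n)>0$ and $i$ is arbitrary, $f_n(A)\mathbf 1=0$ for every $n$. This holds on an open set of tuples $A$, hence for all real tuples. Conjugating the tuple gives $f_n(A)Q\mathbf 1=0$ for every invertible $Q$, so $f_n(A)=0$. ■

The next two lemmas are standard ways of simplifying a tensor without increasing its width.

*Lemma 2:* Let $f$ be a nonzero homogeneous polynomial over a field $F$ of characteristic 0. There is a nonzero homogeneous $\bar f$ over a field of characteristic 2, with the same degree and no greater width, such that every $K$ detecting $\bar f$ detects $f$.

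*Proof:* Chevalley's extension theorem [9, Thm. 3.1.1] states that for a subring of a field and a prime ideal of that subring, some valuation ring of the field contains the subring and has a maximal ideal meeting it in the given prime. Apply it to $2\mathbb Z\subset\mathbb Z\subset F$.

Divide $f$ by a coefficient of least valuation. All coefficients now lie in the valuation ring, and one equals 1. Let $\bar f\neq0$ be the reduction modulo the maximal ideal.

Vanishing minors still vanish after reduction, so the width does not increase. In the value of $f$ on generic matrices, each coefficient is an integer combination of the $f_\sigma$. If all of these vanish, so do their reductions. ■

*Lemma 3:* Give an integer weight to each value of each index of a nonzero tensor $\Psi$, and weight each entry by the sum over its indices. Let $v_*$ be the least weight of a nonzero entry. Let $\Psi^{\mathrm{in}}$ keep the entries of weight $v_*$ and be zero elsewhere. Then the width of $\Psi^{\mathrm{in}}$ is at most that of $\Psi$.

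*Proof:* Multiply each entry of weight $v$ by $s^{v-v_*}$, where $s$ is a variable. At every cut this only rescales rows and columns, so ranks are unchanged. The entries are now polynomials in $s$. Setting $s=0$ gives $\Psi^{\mathrm{in}}$ and cannot raise a rank. ■

We now come to the reason for working in characteristic 2. There, generic matrices can be written so that every nonzero polynomial in them has a scalar leading term. The construction is the known matrix representation of the Weyl algebra in positive characteristic [10], [11], with a scale parameter $s$.

*Lemma 4:* Let $F$ have characteristic 2, let $K=2^e$ with $e\geq 0$, and let $\Sigma$ be finite. There are a finite list $\zeta$ of commuting variables and $K\times K$ matrices $X=(X_a)_{a\in\Sigma}$ over $F[\zeta,s]$ such that, for every noncommutative polynomial $g$ over $F$:

1. If $K$ detects $g$, then $g(X)\ne0$.
2. If $g(X)\neq0$, then $g(X)=s^v\big(\lambda I+O(s)\big)$ for some $v\ge0$ and some nonzero $\lambda\in F[\zeta]$. Here $O(s)$ denotes a polynomial matrix divisible by $s$.

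Moreover, the sum of the spaces $U_d=\operatorname{span}_F\{\sigma(X):\sigma\in\Sigma^d\}$, $d\ge0$, is direct.

*Proof:* View $F^K$ as $(F^2)^{\otimes e}$. Let $\xi_i$ and $\eta_i$ act on the $i$th factor as

$$\begin{pmatrix}\alpha_i&s\\0&\alpha_i\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}\beta_i&0\\s&\beta_i\end{pmatrix},$$

where $\alpha_i,\beta_i$ are variables. Matrices with different indices commute, and in characteristic 2

$$\xi_i^2=\alpha_i^2I,\qquad \eta_i^2=\beta_i^2I,\qquad \eta_i\xi_i=\xi_i\eta_i+s^2I.\tag{2}$$

For $J=(j_1,j_1',\dots,j_e,j_e')\in\{0,1\}^{2e}$, put

$$W_J=\prod_i\xi_i^{j_i}\eta_i^{j_i'},\qquad \omega_J=\prod_i\alpha_i^{j_i}\beta_i^{j_i'},$$

so that $W_J=\omega_JI+O(s)$. Take new variables $\gamma_{aJ}$, let $\zeta=(\alpha,\beta,\gamma)$, and define

$$X_a=\sum_J\gamma_{aJ}W_J .$$

Over the infinite field $F(\alpha,\beta,s)$, the matrices $I,\xi_i,\eta_i,\xi_i\eta_i$ span all operators on the $i$th factor. Hence the $W_J$ span all $K\times K$ matrices, and specializing $\gamma$ turns $X$ into any tuple over that field. This proves the first claim. The entries of a matrix in $U_d$ are homogeneous of degree $d$ in $\gamma$, which proves directness.

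For the second claim, use (2) to write $g(X)=\sum_Jc_JW_J$, where each $c_J$ is a polynomial over $F$ in $\gamma$, $s^2$ and the squares $\alpha_i^2,\beta_i^2$. Let $s^v$ be the highest power of $s$ dividing every $c_J$, and let $\bar c_J$ be the value of $c_J/s^v$ at $s=0$. Then

$$g(X)=s^v\Big(\sum_J\bar c_J\,\omega_J\,I+O(s)\Big).$$

In every monomial of $\bar c_J\omega_J$, the exponents of $\alpha,\beta$ have parity pattern $J$. Terms with different $J$ therefore cannot cancel. Some $\bar c_J$ is nonzero, so the scalar is nonzero. ■

Scalars commute, so giving every block the same variables would lose the order of the blocks. Giving each block its own variables would be too expensive. The last lemma shows that a few sets of variables, which we call *colors*, are enough.

*Lemma 5:* Let $G(\theta_0,\dots,\theta_\ell)$ be a nonzero commutative polynomial over a field, where the $\theta_j$ are disjoint lists of variables of equal length and $\ell+1\le2^h$. Suppose that for every $j$, $G$ is a sum of at most $R$ products of a polynomial in $\theta_0,\dots,\theta_j$ and a polynomial in the remaining lists.

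Put $p=1+h\lfloor\log R\rfloor$, and let $\bar\theta_1,\dots,\bar\theta_p$ be new lists of the same length. Then there are $c_0,\dots,c_\ell\in[p]$ with

$$G(\bar\theta_{c_0},\dots,\bar\theta_{c_\ell})\neq0 .$$

*Proof:* Call a coloring of $\{0,\dots,\ell\}$ *good* if $G$ stays nonzero when lists of the same color are identified. At stage $i$, divide the positions into consecutive intervals of length $2^i$, the last possibly shorter. We show that some good coloring gives these intervals pairwise disjoint palettes, each of at most $1+i\lfloor\log R\rfloor$ colors. For $i=0$, color all positions differently. The case $i=h$ is the lemma.

To pass from $i$ to $i+1$, merge the intervals in adjacent pairs, one pair at a time. Let $x=(x_1,\dots,x_q)$ and $x'=(x'_1,\dots,x'_q)$ be the variable lists of the two palettes, padded with unused colors to $q=1+i\lfloor\log R\rfloor$. Move the variables of all other colors into the coefficient field, and call the currently colored polynomial $H(x,x')\neq0$. No color occurs on both sides of the boundary between the two intervals. Thus $H$ is a sum of at most $R$ products of a polynomial in $x$ and one in $x'$.

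For $T\subseteq[q]$, obtain $H_T$ by setting $x'_j=x_j$ for all $j\notin T$. Choose $T$ minimal under inclusion with $H_T\ne0$, and move the $x_j$ with $j\notin T$ into the field. Then $H_T(x_T,x'_T)$ is still a sum of at most $R$ separated products. By minimality, it vanishes whenever $x_j=x'_j$ for some $j\in T$.

For $V\subseteq T$, let $(x^V,x'^V)$ be $(x_T,x'_T)$ with $x_j$ and $x'_j$ exchanged for each $j\in V$. The matrix

$$\big(H_T(x^V,x'^{V'})\big)_{V,V'\subseteq T}$$

has rank at most $R$. If $V\neq V'$, the two arguments agree at every $j$ in the symmetric difference, so the entry is zero. Each diagonal entry is $H_T$ with its variables renamed, so it is nonzero. Hence $2^{|T|}\le R$.

Identifying colors as in $H_T$ keeps the coloring good. The merged interval uses at most $q+\lfloor\log R\rfloor$ colors, none of which occurs elsewhere. ■

## IV. Theoretical Properties

The central step squares the degree that can be detected.

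*Definition 6:* Let $\mathsf D(K,B,r)$ be the following statement: over every field of characteristic 2 and every finite alphabet, $K$ detects every nonzero homogeneous polynomial of degree less than $B$ and width at most $r$.

*Theorem 6:* Let $K$ be a power of 2 (possibly 1), and let $B=2^h$ with $h\ge1$. For an integer $r\ge1$, put $R=B^2r$ and $p=1+h\lfloor\log R\rfloor$. Then

$$\mathsf D(K,B,R)\ \Longrightarrow\ \mathsf D(pK,B^2,r).$$

*Proof:* Let $f$ be a nonzero homogeneous polynomial of degree $m<B^2$ and width at most $r$, over a field $F$ of characteristic 2. Put $\ell=\lfloor m/B\rfloor$, so that $\ell+1\le B$. Take $X$ from Lemma 4, and let $U=U_0\oplus\dots\oplus U_m$.

*Step 1: cut the words into blocks.* Mark $\ell$ letters of each word in every possible way, and evaluate the blocks between the marks at $X$:

$$\Psi=\sum f_{\sigma_0a_1\sigma_1\cdots a_\ell\sigma_\ell}\;\sigma_0(X)\otimes a_1\otimes\sigma_1(X)\otimes\dots\otimes a_\ell\otimes\sigma_\ell(X).\tag{3}$$

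The sum is over letters $a_j$ and possibly empty words $\sigma_j$, of total length $m$. Tensor products are over $F$, so $\Psi\in U\otimes F^\Sigma\otimes U\otimes\dots\otimes F^\Sigma\otimes U$.

At any cut of $\Psi$, group the terms by the total length $t\in\{0,\dots,m\}$ to the left of the cut. Each group arises from the matrix $(f_{\sigma\tau})_{|\sigma|=t}$ by linear maps on its rows and columns. Hence $\Psi$ has width at most $(m+1)r\le R$.

To see that $\Psi\ne0$, let $\Psi_0(f)$ be its component whose first $\ell$ blocks lie in $U_{B-1}$ and whose last block lies in $U_{m-\ell B}$. We show by induction on $\ell$ that $\Psi_0(f)\neq0$ for every nonzero $f$ of width at most $r$. If $\ell=0$, then $\Psi_0(f)=f(X)$, which is nonzero by $\mathsf D(K,B,R)$ and Lemma 4.

If $\ell>0$, choose a letter $a$ and a word $\tau_0$ such that $g=\sum_{|\sigma|=B-1}f_{\sigma a\tau_0}\sigma$ is nonzero. It has degree less than $B$ and width at most $r$, so $g(X)\neq0$. Choose an $F$-linear $\varphi:U\to F$ with $\varphi(g(X))\ne0$, and put

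$$f'=\sum_{|\tau|=m-B}\Big(\sum_{|\sigma|=B-1}f_{\sigma a\tau}\,\varphi(\sigma(X))\Big)\tau .$$

Then $f'\neq0$ and its width is at most $r$, so $\Psi_0(f')\ne0$ by induction. Applying $\varphi$ to the first factor of $\Psi_0(f)$ and taking the coefficient of $a$ in the second gives $\Psi_0(f')$. Thus $\Psi_0(f)\ne0$.

*Step 2: pass to leading terms.* The elements of $U$ divisible by $s^v$, for $v=0,1,\dots$, form a descending chain of subspaces that reaches zero. Choose a basis $\{g_i\}$ of $U$ containing a basis of each of them. By Lemma 4,

$$g_i=s^{v_i}\big(\lambda_iI+O(s)\big),\qquad 0\ne\lambda_i\in F[\zeta].$$

For each $v$, the $\lambda_i$ with $v_i=v$ are linearly independent over $F$. Otherwise a nontrivial combination of those $g_i$ would be divisible by $s^{v+1}$, and so would lie in the span of other basis elements. It follows that, with a new variable $y$, the polynomials

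$$\Lambda_i(\zeta,y)=y^{v_i}\lambda_i(\zeta)$$

are linearly independent over $F$.

Write $\Psi(i_0,a_1,i_1,\dots,a_\ell,i_\ell)$ for the coordinates of $\Psi$ in this basis. Give $i$ the weight $v_i$ and each letter the weight 0, and take $v_*$ and $\Psi^{\mathrm{in}}$ from Lemma 3. For $\vec a=(a_1,\dots,a_\ell)$, define

$$G_{\vec a}(\theta_0,\dots,\theta_\ell)=\sum_{i_0,\dots,i_\ell}\Psi^{\mathrm{in}}(i_0,a_1,i_1,\dots,a_\ell,i_\ell)\,\Lambda_{i_0}(\theta_0)\cdots\Lambda_{i_\ell}(\theta_\ell),$$

where each $\theta_j$ is a copy of the list $(\zeta,y)$. Since $\Psi^{\mathrm{in}}\neq0$ and the $\Lambda_i$ are independent, some $G_{\vec a}$ is nonzero.

*Step 3: form the outer polynomial.* The tensor $\Psi^{\mathrm{in}}$ has width at most $R$, so Lemma 5 applies to this $G_{\vec a}$. It gives a coloring by $p$ lists $\bar\theta_c=(\zeta_c,y_c)$ that keeps $G_{\vec a}$ nonzero. Fix $c_0$ to be the color of position 0.

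Over the infinite field $E=F(\bar\theta_1,\dots,\bar\theta_p)$, in noncommuting letters $x_{ac}$ with $a\in\Sigma$ and $c\in[p]$, define

$$\hat f=\sum_{\vec a}\ \sum_{c_1,\dots,c_\ell\in[p]}G_{\vec a}(\bar\theta_{c_0},\bar\theta_{c_1},\dots,\bar\theta_{c_\ell})\;x_{a_1c_1}\cdots x_{a_\ell c_\ell}.$$

This polynomial is nonzero and has degree $\ell<B$. Its coefficients arise from $\Psi^{\mathrm{in}}$ by extending the field, applying a linear map to each index $i_j$, and grouping $a_j$ with $c_j$. Its width is therefore at most $R$.

Apply $\mathsf D(K,B,R)$ a second time, now over $E$. It gives $K\times K$ matrices $Z_{ac}$ over $E$ with $\hat f(Z)\ne0$.

*Step 4: run $X$ and $Z$ on the same space.* For $g\in U$, obtain $g^{(c)}$ by substituting $\zeta\mapsto\zeta_c$ and $s\mapsto y_cs$. Then

$$g_i^{(c)}=s^{v_i}\big(\Lambda_i(\bar\theta_c)I+O(s)\big).\tag{4}$$

Define $X_a^{(c)}$ by the same substitution. With a new variable $\epsilon$, let $Y_a$ be the $pK\times pK$ matrix over $E[s,\epsilon]$ whose $K\times K$ blocks are

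$$(Y_a)_{cc'}=\delta_{cc'}X_a^{(c)}+\epsilon Z_{ac'},\qquad c,c'\in[p].$$

In $f(Y)$, take the coefficient of $\epsilon^\ell$ and add up the blocks in block row $c_0$. Choosing the $\ell$ factors that contribute $\epsilon$ is the same as choosing the marks in (3). The result is

$$\sum f_{\sigma_0a_1\sigma_1\cdots a_\ell\sigma_\ell}\sum_{c_1,\dots,c_\ell}\sigma_0(X)^{(c_0)}Z_{a_1c_1}\sigma_1(X)^{(c_1)}\cdots Z_{a_\ell c_\ell}\sigma_\ell(X)^{(c_\ell)}.$$

This is the image of $\Psi$ under an $F$-linear map, so it also equals

$$\sum\Psi(i_0,a_1,\dots,a_\ell,i_\ell)\sum_{c_1,\dots,c_\ell}g_{i_0}^{(c_0)}Z_{a_1c_1}g_{i_1}^{(c_1)}\cdots Z_{a_\ell c_\ell}g_{i_\ell}^{(c_\ell)}.$$

The $Z_{ac}$ do not involve $s$. By (4), every term is divisible by $s^{v_*}$, and only the entries of $\Psi^{\mathrm{in}}$ contribute to the coefficient of $s^{v_*}$. In that coefficient each $g_i^{(c)}$ is replaced by the scalar $\Lambda_i(\bar\theta_c)$, which commutes with the $Z_{ac}$. The sum is therefore

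$$s^{v_*}\big(\hat f(Z)+O(s)\big)\ne0 .$$

Hence $f(Y)\neq0$, and $pK$ detects $f$. ■

Iterating gives the bound on matrix dimension. For an integer $S\ge2$, put

$$\mathcal K(S)=\Big\lfloor\big(10(\log S)^{3/2}\big)^{\lceil\log\log S\rceil}\Big\rfloor .$$

*Theorem 7:* Over a field of characteristic 0 or 2, and for any finite alphabet, $\mathcal K(S)$ detects every nonzero homogeneous polynomial of degree less than $S$ and width at most $S$.

*Proof:* By Lemma 2 we may assume characteristic 2. Let $L=\log S$, $J=\lceil\log L\rceil$ and $B_j=2^{2^j}$. Then $B_j=B_{j-1}^2$ and $S\le B_J<S^2$. Define $r_J=S$ and $r_{j-1}=B_jr_j$ for $j=J,\dots,1$. Every $r_j$ is at most $SB_1\cdots B_J<SB_J^2<S^5$.

Let $Q$ be the least power of 2 exceeding $5L$, so that $Q\le10L$. Define $K_0=1$ and $K_j=2^{j-1}QK_{j-1}$, all powers of 2. We claim $\mathsf D(K_j,B_j,r_j)$ for $0\le j\le J$.

The case $j=0$ says that scalars detect nonzero polynomials of degree 0 or 1, which is clear. For the inductive step, apply Theorem 6 with $B=B_{j-1}$, $r=r_j$ and $R=r_{j-1}$. Its factor satisfies

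$$p=1+2^{j-1}\lfloor\log r_{j-1}\rfloor\le2^{j-1}Q ,$$

which proves the claim. Finally $2^{J-1}<L$, so

$$K_J=Q^J2^{J(J-1)/2}\le(10L^{3/2})^J .\qquad ■$$

We can now prove the main result on fingerprints.

*Theorem 8:* Suppose $G_2\ge2$, $\mu$ is admissible, and $k\ge2+\mathcal K(2NG_2^2)$. Then two PFTs with at most $N$ states have the same $k$-state fingerprint if and only if they are equivalent. In particular, for a fixed game,

$$\kappa(N)\le(\log N)^{(3/2+o(1))\log\log N}.$$

*Proof:* ($\Leftarrow$) The fingerprint depends only on the specification.

($\Rightarrow$) Suppose $P_1$ and $P_2$ are inequivalent. Concatenate their initial rows, take direct sums of their matrices, and let $\nu$ be the column that is $+1$ on the states of $P_1$ and $-1$ on those of $P_2$. This gives, in dimension at most $2N$,

$$(\rho_{P_1}-\rho_{P_2})(w,z)=\pi_{w_1}M_{z_1w_2}\cdots M_{z_{n-1}w_n}\nu .\tag{5}$$

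As in the usual equivalence test [6], consider the span of the images of $\nu$ under products of at most $t$ matrices $M_{ba}$. It grows strictly with $t$ until it becomes constant, so it is constant from $t=2N-1$ on. Hence (5) is nonzero for some history of length $n\le2N$.

Take $b^*=z_1$ and $a^*=w_n$ from that history. Distinct histories in (1) give distinct words, so $f_n\ne0$. Its degree is $n-1<2N$.

Cut a word of $f_n$ after $t$ letters, where $0<t<n-1$. Its coefficient is

$$\big(\pi_{w_1}M_{z_1w_2}\cdots M_{z_{t-1}w_t}\big)\big(M_{z_tw_{t+1}}\cdots M_{z_{n-1}w_n}\nu\big).$$

The first factor depends only on the prefix. The second depends only on the suffix and on the pair $(z_t,z_{t+1})$, which the prefix determines. Grouping the prefixes by this pair shows that $f_n$ has width at most $2NG_2^2$.

By Theorem 7, $k-2$ detects $f_n$. By Lemma 1, the $k$-state fingerprints differ. ■

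For Prisoner's Dilemma the bound is $\kappa(N)\le2+\mathcal K(8N)$.

Theorem 7 also gives a lower bound in algebraic complexity. An *algebraic branching program* is an acyclic directed graph with a source and a distinct sink, whose edges carry affine linear forms in noncommuting letters. It computes the sum, over paths from source to sink, of the ordered products of the labels. Its *size* is its number of vertices.

*Corollary 9:* Over a field of characteristic 0 or 2, $\mathcal K(S)$ detects every nonzero polynomial computed by an algebraic branching program of size $S$. Hence any such program computing a nonzero identity of $k\times k$ matrices has size

$$S\ \ge\ 2^{\,2^{\sqrt{(2/3)\log k}\,-\,2}}.$$

The same bound, up to a constant factor, holds for the size of division-free formulas.

*Proof:* Write the labelled adjacency matrix as $C_0+\sum_aC_a\,a$, and put $C=(I-C_0)^{-1}$, which exists by acyclicity. The coefficient of $a_1\cdots a_m$ is the (source, sink) entry of $CC_{a_1}C\cdots C_{a_m}C$. Every homogeneous component thus has width at most $S$, and acyclicity bounds its degree by $S-1$. Components of different degrees cannot cancel on generic matrices, so Theorem 7 gives the first statement.

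For an identity of $k\times k$ matrices we get $k<\mathcal K(S)$. With $u=\log\log S$,

$$\log k\le(u+1)\big(\tfrac32u+\log10\big)\le\tfrac32(u+2)^2 ,$$

which rearranges to the bound. Series and parallel composition convert a formula into a branching program of proportional size. ■

## V. Examples and Comparison

### A. Handshakes That a Small Probe Cannot Tell Apart

No fixed probe size works for all $N$. The following players are built from a classical consequence of the Cayley–Hamilton theorem [7].

*Theorem 10:* Suppose $G_1,G_2\ge2$. For every $k\ge1$ there are two inequivalent deterministic players, each with at most $(k+1)2^{k+2}$ states, whose $k$-state fingerprints agree for every $\mu$. Consequently, for admissible $\mu$ and $N\ge2$,

$$\kappa(N)>\log N-\log\log N-2 .$$

*Proof:* Name two moves on each side C and D. To a permutation $\phi$ of $\{0,\dots,k\}$ assign the *handshake*

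$$\mathrm C^{\phi(0)}\mathrm D\,\mathrm C^{\phi(1)}\mathrm D\cdots\mathrm C^{\phi(k)}\mathrm D,$$

of length $m=(k+1)(k+2)/2$. Different permutations have different handshakes.

Both players always play C, with one possible exception in round $m+2$. There $P_+$ plays D if $z_2\cdots z_{m+1}$ is the handshake of an even permutation, and $P_-$ plays D if it is that of an odd one. The players are clearly inequivalent.

Each needs a start state that discards $z_1$ and a final state that always plays C. Its other states record the proper subset of run lengths already seen, the parity of the inversions among them, and the length of the current run. The total is at most $2+(2^{k+1}-1)\cdot2(k+1)\le(k+1)2^{k+2}$.

The specifications agree for $n\le m+1$. For $n\ge m+2$, their difference vanishes unless $z_2\cdots z_{m+1}$ is the handshake of some $\phi$. In that case it is $\operatorname{sgn}\phi$ for $w=\mathrm C^{m+1}\mathrm D\mathrm C^{n-m-2}$, it is $-\operatorname{sgn}\phi$ for $w=\mathrm C^n$, and it is zero for all other $w$.

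Fix one of these two strings $w$, together with $z_1$ and $z_{m+2},\dots,z_n$. Summing $\rho_O\cdot(\rho_{P_+}-\rho_{P_-})$ over $z_2,\dots,z_{m+1}$ gives a matrix product containing the factor

$$\sum_\phi(\operatorname{sgn}\phi)\,A_{\mathrm{CC}}^{\phi(0)}A_{\mathrm{CD}}\,A_{\mathrm{CC}}^{\phi(1)}A_{\mathrm{CD}}\cdots A_{\mathrm{CC}}^{\phi(k)}A_{\mathrm{CD}} .$$

This is an alternating multilinear function of $I,A_{\mathrm{CC}},\dots,A_{\mathrm{CC}}^k$. For a $k$-state probe these matrices are linearly dependent, so the factor is zero. Thus $\Pr_n(ab)$ is the same for both players in every round.

For the last statement take $k=\lfloor\log N-\log\log N\rfloor-2$. If $k\ge1$, then $(k+1)2^{k+2}\le N$, so $\kappa(N)\ge k+1$. If $k<1$, the bound follows from $\kappa(N)\ge1$. ■

For $k=1$, the two players defect in round 5 after seeing DCD and CDD, respectively, in rounds 2 to 4.

### B. Comparison

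The analysis of distinguishing power in [3] concerns $k=1$. For general $k$, the degree bound of [4] shows that $N$ detects the polynomial $f_n$ in Theorem 8, which gives $\kappa(N)\le N+2$. This is the argument used for identity testing in [5]. Theorem 8 replaces it by a bound that is asymptotically smaller than every power of $N$. The constants are large, however, and the linear bound remains better for machines of the sizes used in experiments.

Theorem 8 covers the time average used in [1], but it needs the fully parametrized probe and the move frequencies of [3]. It makes no claim about the two-parameter, score-valued fingerprints of [1].

The closest algebraic result is that of Arvind, Joglekar, Mukhopadhyay and Raja [12]: a nonzero polynomial with $t$ monomials is detected in dimension about $\log t+1$. Branching programs of size $S$ can have exponentially many monomials, so that result gives no sublinear bound for them. Their automaton guesses marked positions in a word, as does the $\epsilon$-expansion in Theorem 6. The recent constructions [13], [14], [15] give explicit matrices on which all small nonzero formulas or branching programs are nonzero, in dimension polynomial in the size. Corollary 9 gives a much smaller dimension, but uses generic matrices.

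Several other ingredients have precedents. Lemma 5 follows the pairwise merging of intervals used by Forbes and Shpilka [16], and its inequality $2^{|T|}\le R$ is related to the logarithmic support bounds of [17], [18]. Lemma 4 refines, for its particular sizes and characteristic, Amitsur's theorem that generic matrices generate a domain [7]. Working in memory that already holds other data is the theme of catalytic computation [19], although no result from that area is used. The new step is the use of scalar leading terms to compose two matrix evaluations in one space.

## VI. Metrics and Finite Signatures on PFT-Space

The structure of strategy space is studied in [3] through the distance

$$d_2(P_1,P_2)=\Big(\int_{\mathcal M_k}\|\mathcal F_{P_1}-\mathcal F_{P_2}\|_2^2\Big)^{1/2},$$

taken with normalized Lebesgue measure. By Theorem 10 it can vanish on inequivalent players. Theorem 8 gives a probe size at which it cannot.

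*Corollary 11:* Suppose $G_2\ge2$, $k\ge2+\mathcal K(2NG_2^2)$, and $\mu$ is a probability distribution with infinite support. Then $d_2$ is a metric on the equivalence classes of PFTs with at most $N$ states.

*Proof:* Only positivity needs proof. A fingerprint is a uniform limit of polynomials on $\mathcal M_k$, so it is continuous. The measure has full support, so $d_2=0$ forces equal fingerprints. Theorem 8 then gives equivalence. ■

For geometric $\mu$, finitely many values of the fingerprint are enough. The second part below is the dimension count of Sontag [20].

*Corollary 12:* Suppose $G_2\ge2$, $k\ge2+\mathcal K(2NG_2^2)$, and $\mu(n)=(1-\alpha)\alpha^{n-1}$ with $0<\alpha<1$. Let $d=(NG_2+1)(NG_1-1)$.

1. For almost every $\vec v\in\mathcal M_k$, the value $\mathcal F_P(\vec v)$ separates all inequivalent deterministic players with at most $N$ states.
2. For almost every list of $2d+1$ probes in $\mathcal M_k$, the values of $\mathcal F_P$ at those probes separate all inequivalent PFTs with at most $N$ states.

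*Proof:* Let $T$ be the transition matrix of the Markov chain on the states and last moves of both machines. As in [3], the fingerprint is obtained by applying $(1-\alpha)(I-\alpha T)^{-1}$ to the initial distribution and summing coordinates. It is therefore rational in the parameters of both machines, with no poles on their parameter spaces.

By Theorem 8, the probes that fail to separate a fixed inequivalent pair form a semialgebraic set of dimension at most $\dim\mathcal M_k-1$. There are finitely many deterministic pairs, which proves the first part.

The $N$-state PFTs have $d$ free parameters, and smaller machines can be padded to $N$ states. By Theorem 8 the inequivalent pairs are those separated by some probe, so they form a semialgebraic set of dimension at most $2d$. The tuples consisting of such a pair and $2d+1$ probes that all fail to separate it therefore form a semialgebraic set of dimension at most

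$$2d+(2d+1)(\dim\mathcal M_k-1)<(2d+1)\dim\mathcal M_k .$$

Its projection to $\mathcal M_k^{2d+1}$ has measure zero. ■

The results extend to the population averages proposed in [3]. The mean fingerprint of $H$ players with $N$ states each is the fingerprint of the $HN$-state PFT that picks one of them uniformly at the start. In a fixed game with $G_2\ge2$ and admissible $\mu$, probes with $(\log HN)^{O(\log\log HN)}$ states therefore separate any two such populations whose mean specifications differ.

## VII. Conclusions and Future Directions

For a fixed simultaneous game with at least two moves on each side, and for admissible $\mu$, the probe size needed to separate all inequivalent $N$-state PFTs satisfies

$$\log N-\log\log N-2\ <\ \kappa(N)\ \le\ (\log N)^{(3/2+o(1))\log\log N}.$$

A fingerprint can thus be a complete invariant of behavior on this class while its probe is far smaller than the players.

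It remains open whether $\kappa(N)=O(\log N)$, as the conjecture of [5] would imply. Our proof pays a polylogarithmic number of colors at each of about $\log\log N$ squarings. Sharing one set of colors among all the squarings would give a polylogarithmic bound.

All results here concern exact equality. We have not bounded how close the fingerprints of inequivalent players can be, and the reduction modulo 2 gives no such bound. Quantitative separation for natural classes of players, and explicit probes in place of the generic ones of Corollary 12, would be the next steps toward experimental use.

## References

[1] D. Ashlock and E.-Y. Kim, "Fingerprinting: Visualization and automatic analysis of prisoner's dilemma strategies," *IEEE Trans. Evol. Comput.*, vol. 12, no. 5, pp. 647–659, 2008.

[2] D. Ashlock, E.-Y. Kim, and N. Leahy, "Understanding representational sensitivity in the iterated prisoner's dilemma with fingerprints," *IEEE Trans. Syst., Man, Cybern. C*, vol. 36, no. 4, pp. 464–475, 2006.

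[3] J. Tsang, "The parametrized probabilistic finite-state transducer probe game player fingerprint model," *IEEE Trans. Comput. Intell. AI Games*, vol. 2, no. 3, pp. 208–224, 2010. arXiv:1401.7406.

[4] A. S. Amitsur and J. Levitzki, "Minimal identities for algebras," *Proc. Amer. Math. Soc.*, vol. 1, no. 4, pp. 449–463, 1950.

[5] A. Bogdanov and H. Wee, "More on noncommutative polynomial identity testing," in *Proc. 20th IEEE Conf. Computational Complexity*, 2005, pp. 92–99.

[6] A. Paz, *Introduction to Probabilistic Automata*. Academic Press, 1971.

[7] V. Drensky and E. Formanek, *Polynomial Identity Rings*. Birkhäuser, 2004.

[8] N. Nisan, "Lower bounds for non-commutative computation," in *Proc. 23rd ACM Symp. Theory of Computing*, 1991, pp. 410–418.

[9] A. J. Engler and A. Prestel, *Valued Fields*. Springer, 2005.

[10] P. Revoy, "Algèbres de Weyl en caractéristique $p$," *C. R. Acad. Sci. Paris Sér. A*, vol. 276, pp. 225–228, 1973.

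[11] A. Belov-Kanel and M. Kontsevich, "The Jacobian conjecture is stably equivalent to the Dixmier conjecture," *Moscow Math. J.*, vol. 7, no. 2, pp. 209–218, 2007.

[12] V. Arvind, P. S. Joglekar, P. Mukhopadhyay, and S. Raja, "Randomized polynomial-time identity testing for noncommutative circuits," *Theory of Computing*, vol. 15, 2019. See also arXiv:1606.00596.

[13] OpenAI, "One rational matrix hitting point for noncommutative formulas," preprint, github.com/openai/math, 2026.

[14] S. Bhardwaj, F. Lakhani, P. Mukhopadhyay, R. Saptharishi, P. Shastri, and A. K. Sinhababu, "Hitting sets from derivations: Waring rank and noncommutative ABPs," arXiv:2609.34436, 2026.

[15] Z. Lu, "Explicit matrix hitting points for noncommutative algebraic branching programs," arXiv:2610.37677, 2026.

[16] M. A. Forbes and A. Shpilka, "Quasipolynomial-time identity testing of non-commutative and read-once oblivious algebraic branching programs," in *Proc. 54th IEEE Symp. Foundations of Computer Science*, 2013, pp. 243–252.

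[17] M. Agrawal, C. Saha, and N. Saxena, "Quasi-polynomial hitting-set for set-depth-$\Delta$ formulas," in *Proc. 45th ACM Symp. Theory of Computing*, 2013.

[18] M. A. Forbes, R. Saptharishi, and A. Shpilka, "Hitting sets for multilinear read-once algebraic branching programs, in any order," in *Proc. 46th ACM Symp. Theory of Computing*, 2014. arXiv:1309.5668.

[19] H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman, "Computing with a full memory: Catalytic space," in *Proc. 46th ACM Symp. Theory of Computing*, 2014.

[20] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Sci.*, vol. 12, pp. 553–583, 2002.
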